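# An asymptotically sharp coupling threshold for the intermixed iteration for the general split variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saechou and Kangtunyakarn proved that the intermixed iteration solves the general split variational inequality problem when its coupling mappings $f,g$ have Lipschitz constants $a_f,a_g<\frac12$. We ask how large $a_fa_g$ may be if only the loop $fP_\Phi g$ is a $\rho$-contraction, where $\Phi$ is the solution set. We let the second viscosity weight be $r\ge1$ times the first, so that $r=1$ is the original method. For finite-dimensional problems with a bounded constraint set, we prove convergence when $a_fa_g<\varphi^{5/2}r\sqrt{1-\rho^2}$, where $\varphi$ is the golden ratio. Divergent examples show that this bound is optimal up to an additive absolute constant, and up to $O(1/r)$ for each fixed $\rho\in(0,1)$. For $r=1$, the critical product lies between $3.33$ and $5.08$ when $\rho=0$, and tends to $1$ as $\rho\to1$. In $\ell_2$, strong convergence of the original method can fail for every product above $1$, even with a constant loop.

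*2020 Mathematics Subject Classification.* 47H09, 47J25, 34D15.

*Key words and phrases.* Intermixed iteration, split variational inequality problem, viscosity approximation, time-scale separation.

## 1. Introduction

In this paper $H,H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A,B:H_1\to H_2$ are bounded linear operators, not both zero. For a closed convex set $D$, we write $P_D$ for the metric projection and $N_D$ for the normal cone. We put $\varphi=(1+\sqrt5)/2$.

The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$. Censor, Gibali and Reich [6] replaced both sets by solution sets of variational inequalities. Saechou and Kangtunyakarn [16] added a second linear operator. Their *general split variational inequality problem* has the solution set
$$\Phi=\{x\in VI(C,A_C):Ax,Bx\in VI(Q,A_Q)\},$$
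where $VI(D,F)=\{x\in D:-Fx\in N_D(x)\}$.

We always assume that $\Phi\neq\emptyset$ and that $A_C,A_Q$ are $\alpha_C$- and $\alpha_Q$-inverse strongly monotone. Since they are evaluated outside $C$ and $Q$, we assume this on the whole spaces. Fix $\lambda_C\in(0,2\alpha_C)$, $\lambda_Q\in(0,2\alpha_Q)$ and $a\in(0,1/L)$, where $L=\max\{\|A\|^2,\|B\|^2\}$. Put
$$M=\frac{A^*(I-P_Q(I-\lambda_QA_Q))A+B^*(I-P_Q(I-\lambda_QA_Q))B}{2},\qquad T=P_C(I-\lambda_CA_C)(I-aM).$$

Moudafi's viscosity method [14] uses a contraction to select a fixed point. Coupled versions with two contractions were studied by Maingé [12] and, under the name *intermixed algorithm*, by Yao, Kang and Li [19]. We consider the following version, which for $r=1$ is the method of [16].

**Algorithm 1.** *Let $r\geq1$, let $f,g:H_1\to H_1$ be Lipschitz with constants $a_f,a_g>0$, and let $x_1,y_1\in C$. Define*
$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(\beta_nf(y_n)+(1-\beta_n)Tx_n\big),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C\big(r\beta_ng(x_n)+(1-r\beta_n)Ty_n\big).\end{cases}\tag{1.1}$$
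*The parameters are called admissible if*

(i) *$0<r\beta_n<1$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$0<\bar\theta\le\alpha_n\le1$ for some constant $\bar\theta$.*

The intended limit is a pair satisfying
$$x^*=P_\Phi f(y^*),\qquad y^*=P_\Phi g(x^*).\tag{1.2}$$

**Theorem 1.1** ([16, Theorem 3.2]). *Let $r=1$ and $a_f,a_g<\frac12$. Suppose that the parameters are admissible and of bounded variation, and that $\sup\alpha_n<1$. Then $(x_n,y_n)$ converges strongly to the solution of (1.2).*

A routine comparison relaxes the condition on $f,g$ to $a_fa_g<1$; see Remark 5.1. However, (1.2) has a unique solution under a much weaker condition, in which neither mapping has to be a contraction.

**Definition 1.1.** Let $r\ge1$ and $\rho\in[0,1)$.

(i) The pair $(f,g)$ has a *$\rho$-contractive loop* if $G=fP_\Phi g$ is $\rho$-Lipschitz on $\Phi$. In this case Banach's principle, applied to $P_\Phi G$, shows that (1.2) has exactly one solution.

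(ii) The mapping $T$ is *boundedly regular* if $\operatorname{dist}(z_n,\Phi)\to0$ for every bounded sequence $\{z_n\}\subset C$ with $z_n-Tz_n\to0$. By compactness, this holds when $\dim H_1<\infty$.

(iii) The *critical coupling* $K^*(r,\rho)$ is the supremum of the numbers $K$ with the following property. For every problem with $\dim H_1<\infty$ and $C$ bounded, and every pair with a $\rho$-contractive loop and $a_fa_g\le K$, iteration (1.1) converges to the solution of (1.2) for all admissible parameters and all initial points.

Our main result, Theorem 3.3, is that
$$0\le K^*(r,\rho)-\varphi^{5/2}r\sqrt{1-\rho^2}\le c_0$$
for an absolute constant $c_0$. For fixed $\rho\in(0,1)$, the difference is $O(1/r)$. In particular, the constant $\varphi^{5/2}=3.3301\ldots$ is best possible. The convergence half holds in any Hilbert space if $T$ is boundedly regular and the iterates are bounded. The divergent examples exist for every problem with $\dim\Phi\ge5$ and all admissible parameters.

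For the original method we obtain $3.33<K^*(1,0)<5.08$ and $K^*(1,\rho)\to1$ as $\rho\to1$. We do not determine $K^*(r,\rho)$ exactly at any finite $r$.

The closest earlier results concern two-time-scale methods, where contractivity of the reduced mapping, here $G$, is a standard hypothesis. Sufficient conditions on the ratio of the time scales, for more general couplings than ours, appear in Chandak [7], Carnevale et al. [4], and Cothren, Bullo and Dall'Anese [8]; see Remark 4.1 on the last of these. Projected stochastic schemes are treated in [17]. We know of no earlier determination of the optimal constant for (1.1), even when $\Phi=H_1$.

The usual tracking estimate, as in [9, Theorem 2], compares the fast variable with its current target and has constant $1$ in our normalization. Our main tool, Lemma 2.5, compares it with a delayed target and gives the optimal constant $\varphi^{-5/2}$ for every closed convex constraint set. Its proof uses the classical technique of frequency-domain multipliers [13]. The passage to discrete time follows the idea of asymptotic pseudotrajectories [2], and the lower bound uses a fast spiral in the manner of Nash [15].

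## 2. Preliminaries

We first recall three known results.

**Lemma 2.1.** (See [16] and [1, Chapter 4].) *The mapping $T$ is nonexpansive, its fixed point set is $\Phi$, and there is $\zeta>0$ such that*
$$\|Tx-p\|^2\le\|x-p\|^2-\zeta\|x-Tx\|^2,\qquad x\in H_1,\ p\in\Phi.$$

Indeed, the fixed point set is identified in [16, Lemma 2.5]. The proof of [16, Theorem 3.2] shows that $M$ is $\frac1{2L}$-inverse strongly monotone. Thus $T$ is a composition of averaged mappings, and is itself averaged.

**Lemma 2.2.** (See [11].) *A Lipschitz mapping from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.*

**Lemma 2.3.** (See [3, Chapter III].) *Let $D\subset H$ be closed and convex, $F:H\to H$ Lipschitz, and $\gamma:[0,\infty)\to H$ locally Lipschitz. For each initial point in $D$, the inclusion $\dot y\in F(y)+\gamma-N_D(y)$ has a unique locally Lipschitz solution on $[0,\infty)$.*

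We mainly use the case
$$\dot y=\gamma-y-\xi,\qquad \xi(t)\in N_D(y(t))\quad\text{a.e.}\tag{2.1}$$
The function $s\mapsto\langle\xi(t),y(s)\rangle$ has a maximum at $s=t$, so
$$\langle\xi,\dot y\rangle=0\quad\text{a.e.}\tag{2.2}$$
In particular, $\|\xi\|$ and $\|\dot y\|$ are at most $\|\gamma-y\|$. If $\tilde y$ solves (2.1) with forcing $\tilde\gamma$, monotonicity of $N_D$ gives
$$\|y(t)-\tilde y(t)\|\le e^{-t}\|y(0)-\tilde y(0)\|+\int_0^te^{s-t}\|\gamma(s)-\tilde\gamma(s)\|\,ds.\tag{2.3}$$

The delay we need is
$$\tau=\frac{\arctan\sqrt\varphi}{\sqrt\varphi}=0.711118\ldots.$$

**Lemma 2.4.** *There are $\sigma\in(0.21,0.22)$ and $\nu\in(0,0.01)$ with the following property. For $\omega\in\mathbb R$, put*
$$z=i\omega,\qquad u=\omega^2,\qquad q=\frac1{1+\sigma^2u},\qquad J=\int_0^\tau(\tau-s)e^{zs}\,ds,$$
$$U=\varphi^{-5}-\sigma^2q,\qquad V=2(\tau-\sigma+\nu)-(1-\sigma^2)q,\qquad W=J+\nu-\sigma q(1+\sigma^2z).$$
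*Then $U>0$ and $UV\ge|W|^2$.*

*Proof.* By conjugation we may assume $\omega\ge0$. Note that $uJ=1+\tau z-e^{z\tau}$.

**Step 1.** *Choice of the constants.* Let
$$k=\varphi^{-5}-\frac{\tau-\varphi^{-1}}{\varphi}=0.032640\ldots.$$
The function $\sigma^2(1-\sigma)/(1+\varphi\sigma^2)$ equals $0.03251\ldots$ at $0.21$ and $0.03501\ldots$ at $0.22$. Choose $\sigma\in(0.21,0.22)$ at which it equals $k$, and put $\nu=k/\sigma-\varphi^{-4}$. Since $\varphi^{-4}=0.145898\ldots$, we have $0.002<\nu<0.01$. Also $U>0$, because $\sigma^2<0.05<\varphi^{-5}$.

At $u=\varphi$ we have $e^{z\tau}=(1+z)/\varphi$. Hence $J=\varphi^{-3}+(\varphi^{-5}-k)z$ there, and $k=q\sigma^2(1-\sigma)$. Using $\varphi^{-3}-\varphi^{-4}=\varphi^{-5}$, we obtain
$$W=U(1+z)\qquad\text{at }u=\varphi.\tag{2.4}$$

**Step 2.** *The function $\Delta(u)=(UV-|W|^2)/q$ satisfies $\Delta(\varphi)=\Delta'(\varphi)=0$.* Put $\Sigma=U(1+u)+V-2\operatorname{Re}((1-z)W)$. Then
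$$UV-|W|^2=U\Sigma-|W-U(1+z)|^2.\tag{2.5}$$
The terms containing $\sigma$ and $\nu$ cancel in $\Sigma$. With $R=\sqrt{1+u}$, what remains is
$$\begin{aligned}\Sigma&=\varphi^{-5}(1+u)-\frac{|e^{z\tau}-1-z|^2}{u}\\&=R^2\Big(\varphi^{-5}-\frac{R-1}{R^2(R+1)}\Big)-\frac{2R}{u}\big(1-\cos(\omega\tau-\arctan\omega)\big).\end{aligned}$$
At $u=\varphi$ we have $R=\varphi$. There the fraction $\frac{R-1}{R^2(R+1)}$ equals $\varphi^{-5}$, and its logarithmic derivative $\frac2{R^2-1}-\frac2R$ vanishes. The argument of the cosine vanishes too. So $\Sigma$ and its derivative vanish at $u=\varphi$, and the claim follows from (2.4) and (2.5).

**Step 3.** *An integral formula for $\Delta$.* The terms of $UV-|W|^2$ containing $q^2$ add up to $-\sigma^4q$. Therefore, up to an affine function of $u$, the function $\Delta$ equals
$$-(1+\sigma^2u)\big(|J|^2+2\nu\operatorname{Re}J\big)+2\sigma\operatorname{Re}J+2\sigma^3\omega\operatorname{Im}J.$$
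For a polynomial $h(\ell)$, write $[h]=\int_0^\tau h(\tau-s)\cos(\omega s)\,ds$. Direct integration gives
$$\operatorname{Re}J=[\ell],\qquad u\operatorname{Re}J=1-\cos\omega\tau,\qquad\omega\operatorname{Im}J=\tau-[1],$$
$$|J|^2=[\tau\ell^2-\ell^3/3],\qquad u|J|^2=\tau^2+[2\ell-2\tau].$$
Consequently, for some constants $c_1,c_2$,
$$\Delta(u)=c_1+c_2u+2\nu\sigma^2\cos(\tau\sqrt u)+\int_0^\tau\kappa(\tau-s)\cos(s\sqrt u)\,ds,\tag{2.6}$$
where
$$\kappa(\ell)=2\sigma^2(\tau-\sigma)+2(\sigma-\sigma^2-\nu)\ell-\tau\ell^2+\ell^3/3.$$
This polynomial is concave on $[0,\tau]$. Moreover $\kappa(0)>0.043$ and $\kappa(\tau)>0.043+\tau(0.311-0.338)>0$. Thus $\kappa>0$ on $[0,\tau]$.

**Step 4.** *The inequality $\Delta\ge0$.* For $0<b\le\pi/2$ and $t\ge0$,
$$\cos t\ge\cos b-\frac{\sin b}{2b}(t^2-b^2).$$
Indeed, the difference vanishes at $b$, and its derivative $t\big(\frac{\sin b}b-\frac{\sin t}t\big)$ has the sign of $t-b$. Since $\tau\sqrt\varphi<\pi/2$, each function $u\mapsto\cos(s\sqrt u)$ with $0\le s\le\tau$ lies above its tangent at $u=\varphi$. By (2.6), so does $\Delta$. That tangent is zero by Step 2. □

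**Lemma 2.5.** *Let $D\subset H$ be nonempty, closed and convex, let $\gamma$ be locally Lipschitz, and let $y$ solve (2.1). Then, for every $S>0$,*
$$\Big(\int_0^S\|y(t+\tau)-P_D\gamma(t)\|^2dt\Big)^{1/2}\le\varphi^{-5/2}\Big(\int_0^{S+\tau}\|\dot\gamma\|^2dt\Big)^{1/2}+\|y(0)-P_D\gamma(0)\|.$$

*Proof.* First suppose that $\gamma$ and $y$ have a common period, and let $\mathbb E$ denote the mean over that period. Put $p=P_D\gamma$ and $y_\tau(t)=y(t+\tau)$. We claim that
$$\mathbb E\|y_\tau-p\|^2\le\varphi^{-5}\,\mathbb E\|\dot\gamma\|^2.\tag{2.7}$$

We have
$$\mathbb E\langle\gamma-\dot y,\dot y\rangle=0,\qquad\mathbb E\langle\dot\gamma-\dot y,\dot y\rangle\ge0.\tag{2.8}$$
The first relation follows from (2.2). For the second, write $\delta_hy=y(\cdot+h)-y$. Monotonicity gives $\langle\delta_h\gamma-\delta_hy-\delta_h\dot y,\delta_hy\rangle\ge0$, and $\mathbb E\langle\delta_h\dot y,\delta_hy\rangle=0$. Take means, divide by $h^2$ and let $h\to0$.

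Take $\sigma,\nu$ from Lemma 2.4, and put
$$\bar\xi(t)=\frac1\sigma\int_0^\infty e^{-s/\sigma}\xi(t+s)\,ds.$$
Since $y_\tau\in D$,
$$\|y_\tau-p\|^2\le\|y_\tau-\gamma\|^2-\|\gamma-p\|^2\le\|y_\tau-\gamma\|^2-2\langle\bar\xi,\gamma-p\rangle+\|\bar\xi\|^2.$$
Also $\langle\xi(t+s),p(t)\rangle\le\langle\xi(t+s),y(t+s)\rangle$, so $\mathbb E\langle\bar\xi,p\rangle\le\mathbb E\langle\xi,y\rangle$. Together with (2.8), this bounds $\mathbb E\|y_\tau-p\|^2$ by the mean of the sum of the six terms in the table below.

Let $\Gamma,Y$ be the Fourier coefficients of $\gamma,y$ at a frequency $\omega$, in the complexification of $H$. Those of $\xi$ and $\bar\xi$ are $\Gamma-(1+z)Y$ and $q(1+\sigma z)(\Gamma-(1+z)Y)$. In Parseval's identity, each term contributes an expression
$$m_1\|\Gamma\|^2+m_2\|Y\|^2+2\operatorname{Re}\langle m_3Y,\Gamma\rangle$$
with the following coefficients.

| Term | $m_1$ | $m_2$ | $m_3$ |
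|---|---|---|---|
| $\Vert y_\tau-\gamma\Vert^2$ | $1$ | $1$ | $-e^{z\tau}$ |
| $-2\langle\bar\xi,\gamma\rangle$ | $-2q$ | $0$ | $q(1+\sigma z)(1+z)$ |
| $2\langle\xi,y\rangle$ | $0$ | $-2$ | $1$ |
| $\Vert\bar\xi\Vert^2$ | $q$ | $q(1+u)$ | $-q(1+z)$ |
| $2(\tau-\sigma)\langle\gamma-\dot y,\dot y\rangle$ | $0$ | $-2(\tau-\sigma)u$ | $(\tau-\sigma)z$ |
| $2\nu\langle\dot\gamma-\dot y,\dot y\rangle$ | $0$ | $-2\nu u$ | $\nu u$ |

The three columns add up to $u(\varphi^{-5}-U)$, $-uV$ and $uW$. By Lemma 2.4, the total contribution is at most $\varphi^{-5}u\|\Gamma\|^2$. Summing over the frequencies proves (2.7).

In general, let $\tilde\gamma$ equal $\gamma$ on $[0,S+\tau]$, and let it run affinely from $\gamma(S+\tau)$ to $\gamma(0)$ on $[-\ell,0]$. Extend it periodically. By (2.3), the period map of (2.1) is a contraction of $D$, so there is a periodic solution $\tilde y$. Comparison with the constant solution $P_D\gamma(0)$ for the forcing $\gamma(0)$ gives
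$$\|\tilde y(0)-P_D\gamma(0)\|\le\int_{-\infty}^0e^s\|\tilde\gamma(s)-\gamma(0)\|\,ds\to0\qquad(\ell\to\infty).$$
The affine piece adds $O(1/\ell)$ to $\int\|\dot{\tilde\gamma}\|^2$. On $[0,S+\tau]$ we have $\|y(t)-\tilde y(t)\|\le e^{-t}\|y(0)-\tilde y(0)\|$. Apply (2.7) to $(\tilde\gamma,\tilde y)$, use the triangle inequality, and let $\ell\to\infty$. □

**Remark 2.1.** No other delay gives a smaller constant. Take $D=\mathbb C$, $\gamma(t)=e^{i\sqrt\varphi t}$ and $y=\gamma/(1+i\sqrt\varphi)$. Then $|y(t')-\gamma(t)|\ge1-\varphi^{-1}=\varphi^{-5/2}|\dot\gamma|$ for all $t,t'$.

The last lemma will be used for the lower bounds.

**Lemma 2.6.** *Let $r,\omega>0$, $m\in\mathbb N$ and $\Omega=(1+i\omega)(r+i\omega)/|r+i\omega|$. For $x,v\in\mathbb C\setminus\{0\}$ and $w\in\mathbb C\times\mathbb R$, consider*
$$\dot x=\Omega\frac v{|v|}-x,\qquad\dot v=r(x-v),\qquad\dot w=r\Big(\Big(\frac{x^m}{|x|^{m-1}},|x|\Big)-w\Big).\tag{2.9}$$
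*This system has the periodic orbit $\mathcal O$ given by*
$$x=e^{i\omega t},\qquad v=\frac{re^{i\omega t}}{r+i\omega},\qquad w=\Big(\frac{re^{im\omega t}}{r+im\omega},1\Big).$$
*For every $\eta>0$ there is $h_*>0$ such that each explicit Euler sequence for (2.9) which starts on $\mathcal O$ and has all steps in $(0,h_*]$ stays within distance $\eta$ of $\mathcal O$.*

*Proof.* Substitution verifies the solution. Write $x=e^{i\omega t}(1+X)$ and $v=\frac{r}{r+i\omega}e^{i\omega t}(1+Y)$. The first two equations linearize to
$$\dot X=(1+i\omega)(i\operatorname{Im}Y-X),\qquad\dot Y=(r+i\omega)(X-Y).$$
One eigenvalue of this real system is $0$. The others belong to the system for $(\operatorname{Re}X,\operatorname{Re}Y,\operatorname{Im}(X-Y))$, whose matrix is
$$\begin{pmatrix}-1&0&\omega\\ r&-r&-\omega\\-2\omega&\omega&-1-r\end{pmatrix}.$$
Its characteristic polynomial is
$$\lambda^3+2(1+r)\lambda^2+\big((1+r)^2+r+3\omega^2\big)\lambda+(1+r)(r+\omega^2).$$
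By the Routh–Hurwitz criterion, all three roots have negative real part. The equation for $w$ adds only the exponent $-r$. Thus all Floquet multipliers but one lie inside the unit circle, which implies that $\mathcal O$ is asymptotically stable [10, Chapter IX].

We may assume that the vector field is smooth on the closed $\eta$-neighbourhood of $\mathcal O$. Choose $\delta\in(0,\eta)$ and $S>0$ such that solutions starting within $\delta$ of $\mathcal O$ stay within $\eta/2$, and are within $\delta/2$ from time $S$ on. If $h_*\le1$ is small enough, the Euler error over a time interval of length $S+1$ is less than $\delta/2$. Induction over consecutive blocks of steps, each of total length in $[S,S+1]$, finishes the proof. □

## 3. Main results

We begin with the convergence theorem. From now on, $h_n=\alpha_n\beta_n$.

**Theorem 3.1.** *Let $\{x_n\},\{y_n\}$ be generated by (1.1) with admissible parameters, and let $(f,g)$ have a $\rho$-contractive loop. Assume that*

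(i) *$T$ is boundedly regular and both sequences are bounded;*

(ii) *$a_fa_g\le1$ or $a_fa_g<\varphi^{5/2}r\sqrt{1-\rho^2}$.*

*Then $(x_n,y_n)$ converges strongly to the solution $(x^*,y^*)$ of (1.2). Assumption (i) holds whenever $\dim H_1<\infty$ and $C$ is bounded.*

*Proof.* We compare the iteration with the system
$$\dot x\in f(y)-x-N_\Phi(x),\qquad\dot y\in r(g(x)-y)-N_\Phi(y).\tag{3.1}$$
By Lemma 2.3, it has a solution $z=(x,y)$ from each point of $\Phi\times\Phi$. The point $z^*=(x^*,y^*)$ is an equilibrium. Monotonicity and Gronwall's inequality give
$$\|z(t)-z^*\|^2\le e^{(a_f+ra_g)t}\|z(0)-z^*\|^2.\tag{3.2}$$

**Step 1.** *Solutions of (3.1) converge to $z^*$, uniformly for initial points in a bounded set.*

Put $d=\|z(0)-z^*\|$ and $K=a_fa_g$, and fix $S>\tau/r$. Let $X,V,Y,Z$ be the $L^2(0,S)$ norms of $x-x^*$, $\dot x$, $y-y^*$ and $f(y)-f(y^*)$, respectively. Implied constants in this step do not depend on $S$ or $z(0)$.

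Put $\xi=f(y)-x-\dot x\in N_\Phi(x)$ and $\xi^*=f(y^*)-x^*\in N_\Phi(x^*)$. Expand the square of
$$f(y)-f(y^*)=(x-x^*)+\dot x+(\xi-\xi^*).$$
Monotonicity and (2.2) give
$$\|f(y)-f(y^*)\|^2\ge\|x-x^*\|^2+\|\dot x\|^2+\dot E,$$
where $E=\|x-f(y^*)\|^2-\|x^*-f(y^*)\|^2\ge0$. Since $E(0)=O(d+d^2)$,
$$\sqrt{X^2+V^2}\le Z+O(d+\sqrt d).\tag{3.3}$$

After rescaling time, (2.3) gives
$$\|y(t)-y^*\|\le e^{-rt}d+ra_g\int_0^te^{r(s-t)}\|x(s)-x^*\|\,ds.\tag{3.4}$$
Hence $Y\le a_gX+O(d)$ and $Z\le KX+O(d)$.

Next apply Lemma 2.5 to $t\mapsto y(t/r)$, with $\gamma(t)=g(x(t/r))$. This gives
$$\big\|y(\cdot+\tau/r)-P_\Phi g(x)\big\|_{L^2(0,S-\tau/r)}\le\frac{a_g}{\varphi^{5/2}r}V+O(d).$$
Since $f(y^*)=G(x^*)$, we have
$$\|f(y(t+\tau/r))-f(y^*)\|\le a_f\|y(t+\tau/r)-P_\Phi g(x(t))\|+\rho\|x(t)-x^*\|.$$
By (3.2), the interval $[0,\tau/r]$ contributes $O(d)$ to $Z$. Combining the two estimates for $Z$ yields
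$$Z\le\min\Big\{KX,\ \rho X+\frac K{\varphi^{5/2}r}V\Big\}+O(d).\tag{3.5}$$

Under either alternative in (ii), the minimum is less than $1$ at every point of the quarter circle $X^2+V^2=1$, $X,V\ge0$. By compactness and homogeneity, it is at most $(1-\varepsilon)\sqrt{X^2+V^2}$ for some $\varepsilon>0$. Thus (3.3) and (3.5) give $X^2+V^2=O(d+d^2)$.

We also have $\|x(t)-x^*\|^2\le d^2+2XV$ on $[0,S]$. Using (3.4) and letting $S\to\infty$, we obtain
$$\sup_{t\ge0}\|z(t)-z^*\|^2+\int_0^\infty\|z(t)-z^*\|^2dt\le c(d+d^2)\tag{3.6}$$
for a constant $c$. Each interval $[0,S]$ therefore contains a time at which $\|z-z^*\|^2\le c(d+d^2)/S$. Applying (3.6) again from that time proves the claim.

**Step 2.** *The iterates approach $\Phi$, and their increments tend to zero.*

Put $e_n=\|x_n-Tx_n\|$, and let $p$ range over a bounded subset of $\Phi$. Convexity of the squared norm and Lemma 2.1 give
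$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|Tx_n-p+\beta_n(f(y_n)-Tx_n)\|^2\\&\le\|x_n-p\|^2-\zeta\bar\theta e_n^2+2h_n\langle f(y_n)-x_n,x_n-p\rangle+O(h_ne_n+h_n^2).\end{aligned}$$
By Young's inequality,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12\zeta\bar\theta e_n^2+2h_n\langle f(y_n)-x_n,x_n-p\rangle+O(h_n^2).\tag{3.7}$$
The same estimate holds for $y_n$, with $r(g(x_n)-y_n)$ in place of $f(y_n)-x_n$.

Take $p=P_\Phi x_n$ and put $d_n=\operatorname{dist}(x_n,\Phi)$. Then
$$d_{n+1}^2\le d_n^2-\tfrac12\zeta\bar\theta e_n^2+O(h_n).$$
Fix $\varepsilon>0$. By bounded regularity, for large $n$ the quantity $d_n^2$ decreases by a fixed amount whenever $d_n\ge\varepsilon$. Otherwise it increases by at most $O(h_n)$. Hence $\limsup d_n\le\varepsilon$, and so $d_n\to0$. Moreover,
$$\|x_{n+1}-x_n\|\le e_n+O(\beta_n)\le2d_n+O(\beta_n)\to0.$$
The argument for $y_n$ is identical.

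**Step 3.** *The iterates follow (3.1) over bounded time intervals.*

Fix $S>0$. For $m\in\mathbb N$, let $z=(x,y)$ solve (3.1) with $z(0)=(P_\Phi x_m,P_\Phi y_m)$, and put $t_n=\sum_{j=m}^{n-1}h_j$. By (3.2) and (2.2), the solution, its derivative and its normal vectors are bounded on $[0,S+1]$, uniformly in $m$. Almost everywhere,
$$\frac12\frac d{dt}\|x(t)-x_{n+1}\|^2\le\langle f(y(t))-x(t),x(t)-x_{n+1}\rangle+\|\xi(t)\|\,d_{n+1}.$$
Integrate over $[t_n,t_{n+1}]\subset[0,S+1]$. By Step 2,
$$\|x_{n+1}-x(t_{n+1})\|^2\le\|x_{n+1}-x(t_n)\|^2-2h_n\langle f(y(t_n))-x(t_n),x_n-x(t_n)\rangle+o(1)h_n,$$
where $o(1)\to0$ as $m\to\infty$, uniformly in $n\ge m$.

Now apply (3.7) with $p=x(t_n)$, and do the same for $y$. For $\Delta_n=\|(x_n,y_n)-z(t_n)\|^2$ we get
$$\Delta_{n+1}\le\big(1+(a_f+ra_g)h_n\big)\Delta_n+o(1)h_n.$$
Since $\Delta_m\to0$, it follows that $\max\{\Delta_n:t_n\le S+1\}\to0$ as $m\to\infty$.

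**Step 4.** *Conclusion.*

Let $\varepsilon>0$. By Step 1, choose $S$ so that every solution used in Step 3 is within $\varepsilon$ of $z^*$ from time $S$ on. For each large $n$, choose $m$ with $\sum_{j=m}^{n-1}h_j\in[S,S+1]$. Since $\sum h_j=\infty$, we have $m\to\infty$ as $n\to\infty$. Step 3 gives $\limsup\|(x_n,y_n)-z^*\|\le\varepsilon$. □

We now construct divergent iterations.

**Theorem 3.2.** *Let $r\ge1$, $\rho\in[0,1)$ and $\omega>0$, and let $m\ge2$ be an integer. Put*
$$s=\sqrt{1+\omega^2},\qquad b_1=\frac r{\sqrt{r^2+\omega^2}},\qquad b_2=\frac r{\sqrt{r^2+m^2\omega^2}},$$
$$\Lambda=\frac1{\sqrt{m^2-1}}\Big(m^2\,\frac{s-\rho b_1}{b_1-b_2}+1\Big),$$
*and let $K_0$ be the positive root of*
$$K_0^2-\Lambda K_0=s^2/b_1^2.\tag{3.8}$$
*Let $K>K_0$. For every problem with $\dim\Phi\ge5$ and all admissible parameters, there are a pair $(f,g)$ with a $\rho$-contractive loop and $a_fa_g\le K$, and points $x_1,y_1\in\Phi$, such that the iterates (1.1) are bounded and $\{x_n\}$ does not converge, even weakly.*

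*Proof.* Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. Let $\Omega$ be as in Lemma 2.6, so that $|\Omega|=s$.

**Step 1.** *A nonexpansive spiral.* Put
$$p_1=\frac{s^2}{b_1^2K_0^2},\qquad p_2=\frac{\Lambda}{m^2K_0},\qquad p_3=(m^2-1)p_2.$$
By (3.8), $p_1+p_2+p_3=p_1+m^2p_2=1$. Define an injective mapping $g_0:\mathbb C\to\mathbb R^5$ by
$$g_0(Re^{it})=R\big(\sqrt{p_1}\,e^{it},\sqrt{p_2}\,e^{imt},\sqrt{p_3}\big),\qquad R\ge0.$$
It is nonexpansive, because
$$\begin{aligned}\|g_0(Re^{it})-g_0(R'e^{it'})\|^2&=(R-R')^2+RR'\big(p_1|e^{it}-e^{it'}|^2+p_2|e^{imt}-e^{imt'}|^2\big)\\&\le(R-R')^2+RR'|e^{it}-e^{it'}|^2=|Re^{it}-R'e^{it'}|^2.\end{aligned}$$

**Step 2.** *A $K$-Lipschitz return mapping.* Consider the torus
$$\mathcal T=\{(\sqrt{p_1}\,b_1e^{it},\sqrt{p_2}\,b_2e^{it''},\sqrt{p_3}):t,t''\in\mathbb R\},$$
and let $\mathcal T_\eta$ be its $\eta$-neighbourhood. Writing $y^{(1)}$ for the first complex coordinate of $y$, set
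$$f_0(g_0(x))=\rho\frac\Omega s\,x\quad(x\in\mathbb C),\qquad f_0(y)=\Omega\frac{y^{(1)}}{|y^{(1)}|}\quad(y\in\mathcal T_\eta).$$
We show that, for small $\eta$, this mapping is well defined and $K$-Lipschitz.

On $g_0(\mathbb C)$, its Lipschitz constant is at most $\rho/\sqrt{p_1}\le K_0$. On $\mathcal T_\eta$, it is at most $s/(\sqrt{p_1}\,b_1-\eta)$, which tends to $K_0$ as $\eta\to0$.

It remains to compare the two sets. Let $y\in\mathcal T$ have first phase $t$, let $x=Re^{it'}$, and put $\chi=|e^{it}-e^{it'}|^2$. Put $b_3=1$, $\bar b=\sum p_jb_j$ and $\vartheta=\sum p_j(b_j-\bar b)^2$. Then
$$|f_0(y)-f_0(g_0(x))|^2=(s-\rho R)^2+s\rho R\chi,\tag{3.9}$$
$$\|y-g_0(x)\|^2\ge(R-\bar b)^2+\vartheta+p_1b_1R\chi.\tag{3.10}$$
Since $b_2<b_1<b_3$ and $p_2<m^{-2}$,
$$\vartheta=\sum_{j<k}p_jp_k(b_j-b_k)^2\ge p_2(1-p_2)(b_1-b_2)^2\ge\frac{\Lambda(m^2-1)}{K_0m^4}(b_1-b_2)^2,$$
and
$$0<s-\rho\bar b\le s-\rho b_1+p_2(b_1-b_2)\le\frac{\Lambda\sqrt{m^2-1}}{m^2}(b_1-b_2).$$
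Hence $(s-\rho\bar b)^2/\vartheta\le\Lambda K_0\le K_0^2-\rho^2$. By the Cauchy–Schwarz inequality,
$$(s-\rho R)^2\le\Big(\frac{(s-\rho\bar b)^2}{\vartheta}+\rho^2\Big)\big(\vartheta+(R-\bar b)^2\big)\le K_0^2\big(\vartheta+(R-\bar b)^2\big).$$
Also $s\rho\le s^2/b_1=K_0^2p_1b_1$. Thus (3.9) and (3.10) give
$$|f_0(y)-f_0(g_0(x))|\le K_0\|y-g_0(x)\|.$$

By (3.10), the sets $\mathcal T$ and $g_0(\mathbb C)$ are at distance at least $\sqrt\vartheta>0$. So, for small $\eta$ and $\|y'-y\|\le\eta$,
$$|f_0(y')-f_0(g_0(x))|\le K_0\|y'-g_0(x)\|+2K\eta\le K\|y'-g_0(x)\|.$$
Fix such an $\eta$. By Lemma 2.2, extend $f_0$ to a $K$-Lipschitz mapping $\mathbb R^5\to\mathbb C$.

**Step 3.** *Divergence in $\mathbb R^5$.* Let $\pi_R$ be the projection of $\mathbb C$ onto the disc $\{|x|\le R\}$. Define bounded self-mappings of $\mathbb R^5$ by
$$\hat g(y)=g_0(\pi_2y^{(1)}),\qquad\hat f(y)=(\pi_{2s}f_0(y),0,0).$$
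The mappings $\hat g$, $\hat f$ and $\hat f\hat g$ have Lipschitz constants at most $1$, $K$ and $\rho$, respectively. Consider
$$\hat x_{n+1}=(1-h_n)\hat x_n+h_n\hat f(\hat y_n),\qquad\hat y_{n+1}=(1-rh_n)\hat y_n+rh_n\hat g(\hat x_n).\tag{3.11}$$
Substitute $\hat x=(x,0,0)$ and $\hat y=(\sqrt{p_1}\,v,\sqrt{p_2}\,w_1,\sqrt{p_3}\,w_2)$. On $\mathcal O$ we have $\hat y\in\mathcal T$. Near $\mathcal O$, therefore, (3.11) is the Euler scheme for (2.9).

By Lemma 2.6, a sequence that lies on $\mathcal O$ at a sufficiently late index $n_0$ stays so close to $\mathcal O$ that $|x-v|$ is bounded away from zero. Its $x$-component cannot converge. Indeed, since $\sum h_n=\infty$, its $v$-component would then have the same limit.

Each step of (3.11) maps $\mathbb R^{10}$ onto itself. This follows from Brouwer's theorem, because the step is an invertible linear mapping plus a bounded continuous one. Hence some initial point $(\hat x_1,\hat y_1)$ reaches $\mathcal O$ at index $n_0$.

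**Step 4.** *Transfer to the given problem.* Choose a ball in $\mathbb R^5$ containing $\hat x_1,\hat y_1$ and the ranges of $\hat f,\hat g$. Since $\Phi$ is convex and $\dim\Phi\ge5$, there is a similarity $\iota$ from $\mathbb R^5$ onto an affine subspace $\mathcal E\subset H_1$ that maps this ball into $\Phi$. Put
$$f=\iota\hat f\iota^{-1}P_{\mathcal E},\qquad g=\iota\hat g\iota^{-1}P_{\mathcal E},\qquad x_1=\iota\hat x_1,\qquad y_1=\iota\hat y_1.$$
Then $P_\Phi g=g$, so the loop is $\rho$-contractive, and $a_fa_g\le K$. Both $T$ and $P_C$ are the identity on $\Phi$. By induction, $x_n=\iota\hat x_n$ and $y_n=\iota\hat y_n$ for all $n$. These points lie in a bounded finite-dimensional set, where weak and strong convergence agree. □

The two theorems match as follows.

**Theorem 3.3.** *The critical coupling has the following properties.*

(i) *There is an absolute constant $c_0$ such that, for all $r\ge1$ and $\rho\in[0,1)$,*
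$$\max\big\{1,\varphi^{5/2}r\sqrt{1-\rho^2}\big\}\le K^*(r,\rho)\le\varphi^{5/2}r\sqrt{1-\rho^2}+c_0.$$

(ii) *For fixed $\rho\in(0,1)$, as $r\to\infty$,*
$$K^*(r,\rho)=\varphi^{5/2}r\sqrt{1-\rho^2}+O(1/r).$$

(iii) *For fixed $r\ge1$, $K^*(r,\rho)\to1$ as $\rho\to1$.*

*Proof.* The lower bounds follow from Theorem 3.1. For the upper bounds, let $C$ be the unit ball of $\mathbb R^5$, $Q=\mathbb R^5$, $A=B=I$ and $A_C=A_Q=0$. Then $\Phi=C$, and Theorem 3.2 gives $K^*(r,\rho)\le K_0$ for all $\omega$ and $m$. By (3.8),
$$K_0\le\Lambda+\min\Big\{\frac s{b_1},\frac{s^2}{b_1^2\Lambda}\Big\}.\tag{3.12}$$

Given $m\ge2$, choose $\omega=r\sqrt\varphi/m$, and put $t=1/\omega$. Then $b_2=1/\varphi$ and $b_1=(1+\varphi/m^2)^{-1/2}>0.84$. In particular, $b_1-b_2=\varphi^{-2}+O(m^{-2})$ and $b_1-b_2>0.2$. With an absolute implied constant,
$$\Lambda=\varphi^2m(s-\rho)+O(s/m)=\varphi^{5/2}r\psi(t)+O(s/m),\tag{3.13}$$
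where $\psi(t)=\sqrt{1+t^2}-\rho t$. This function attains its minimum $\sqrt{1-\rho^2}$ at $t_\rho=\rho/\sqrt{1-\rho^2}$, and $\psi''\le1$. Therefore
$$\psi(t)\le\sqrt{1-\rho^2}+\tfrac12(t-t_\rho)^2.\tag{3.14}$$

(i) Take $m=\lceil r\sqrt\varphi\,t_\rho+2\sqrt r\,\rceil$. Then $0\le t-t_\rho\le3/\sqrt r$ and $s\le\sqrt{2r}\le m$. By (3.13) and (3.14),
$$\Lambda\le\varphi^{5/2}r\sqrt{1-\rho^2}+O(1).$$
If $\omega\le1$, the first entry of the minimum in (3.12) is less than $2$. If $\omega>1$, then $\Lambda\ge m(s-1)\ge m\omega/3\ge r/3$, so the second entry is less than $9$.

(ii) For large $r$, take $m=\lceil r\sqrt\varphi\,t_\rho\rceil$. Then $0\le t-t_\rho\le1/r$, the number $s$ stays bounded, and $m,\Lambda$ are of order $r$. Apply (3.12)–(3.14).

(iii) Take $m=\lceil r\sqrt\varphi\,t_\rho\rceil$ again, and let $\rho\to1$. Then $m\to\infty$ and $s,b_1\to1$. Also $\psi(t)\le\frac1{2t}+(1-\rho)t\to0$. Hence $\Lambda\to0$ and $K_0\to1$. □

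## 4. Applications

### 4.1. The split variational inequality problem and the split feasibility problem

For $A=B$, the set $\Phi$ is the solution set of the split variational inequality problem. If also $A_C=A_Q=0$, then $\Phi=C\cap A^{-1}Q$ and $T=P_C(I-aA^*(I-P_Q)A)$.

**Corollary 4.1.** *Theorem 3.3 remains true if the definition of $K^*(r,\rho)$ is restricted to split variational inequality problems, or to split feasibility problems.*

*Proof.* Theorem 3.1 applies to both classes. The problem used for the upper bounds belongs to both. □

### 4.2. Two-time-scale systems

Without constraints, (3.1) becomes the singularly perturbed system
$$\dot x=f(y)-x,\qquad r^{-1}\dot y=g(x)-y.\tag{4.1}$$

**Corollary 4.2.** *Let $\rho\in[0,1)$ and $r\geq 1$.*

(i) *Let $f,g:H\to H$ be Lipschitz, let $fg$ be a $\rho$-contraction, and suppose that $a_fa_g<\varphi^{5/2}r\sqrt{1-\rho^2}$. Then the equilibrium of (4.1) is globally asymptotically stable.*

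(ii) *Let $c>\varphi^{5/2}\sqrt{1-\rho^2}$. For every sufficiently large $r$, there are $f,g:\mathbb R^5\to\mathbb R^5$ such that $fg$ is a $\rho$-contraction, $a_fa_g\le cr$, and (4.1) has a nonconstant periodic solution.*

*Proof.* Part (i) is Step 1 of the proof of Theorem 3.1, including (3.6), with $\Phi=H$. For (ii), use $\hat f,\hat g$ and the orbit $\mathcal O$ from Theorem 3.2, with the parameters chosen in the proof of Theorem 3.3(i). □

**Remark 4.1.** Theorem 4.9 of the arXiv version of [8] compares a two-time-scale system with its reduced model. For (4.1), its condition reads $a_fa_g<r$ and does not involve $\rho$. Corollary 4.2(i) gives a larger range when $\rho<\sqrt{1-\varphi^{-5}}=0.953\ldots$. For larger $\rho$, Corollary 4.2(ii) gives periodic solutions with $a_fa_g<r$, although the reduced model converges. As we read that theorem, it therefore needs a further condition involving the contraction rate of the reduced model.

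## 5. Examples

Both examples concern the original method, so $r=1$. The first gives a numerical upper bound for a constant loop.

**Example 5.1.** We show that
$$3.33<\varphi^{5/2}\le K^*(1,0)\le\frac{9(5+2\pi)}{20}<5.08.$$
The lower bound is part of Theorem 3.3. For the upper bound, take $\omega=\sqrt{56}/5$ in Lemma 2.6. Then $|\Omega|=9/5$, and $v$ runs on a circle of radius $b=5/9$. Fix $R_0\in(b,1)$, and put
$$\delta=R_0-b,\qquad k=\frac{b+\pi\delta/2}{R_0}>1.$$

Define a plane curve $(P(R),Z(R))$ as follows. For $0\le R\le R_0$, it moves at speed $k$ along the segment from $(0,\delta)$ to $(b,\delta)$, and then along the quarter circle with centre $(b,0)$ to $(R_0,0)$. For $R\ge R_0$, it equals $(R,0)$. Put
$$g_0(Re^{it})=(P(R)e^{it},Z(R))\in\mathbb C\times\mathbb R.$$
The curve is $k$-Lipschitz and $0\le P(R)\le kR$. The computation in Step 1 of Theorem 3.2 shows that $g_0$ is $k$-Lipschitz.

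The circle $\mathcal T=\{(be^{it},0):t\in\mathbb R\}$ is at distance $\delta$ from $g_0(\mathbb C)$. Set $f_0=0$ on $g_0(\mathbb C)$, and $f_0(y)=\Omega y^{(1)}/|y^{(1)}|$ on the $\eta$-neighbourhood of $\mathcal T$, where $0<\eta<\delta$. Since $\delta<b$, this mapping has Lipschitz constant at most $|\Omega|/(\delta-\eta)$. Extend it by Lemma 2.2.

Near the unit circle, $g_0(x)=(x,0)$. So Steps 3 and 4 of Theorem 3.2 apply in $\mathbb R^3$, with $\hat x=(x,0)$ and $\hat y=(v,0)$. They give a divergent iteration with a constant loop for every problem with $\dim\Phi\ge3$. As $\eta\to0$ and $R_0\to1$, the bound on $a_fa_g$ tends to
$$\frac{9/5}{4/9}\Big(\frac59+\frac{2\pi}9\Big)=\frac{9(5+2\pi)}{20}.$$

The second example shows that bounded regularity cannot be removed from Theorem 3.1.

**Example 5.2.** Fix admissible parameters and $k>1$. Put
$$\Pi_n=\prod_{i<n}\Big(1+\frac{k-1}2h_i\Big),$$
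so that $\Pi_n\to\infty$. For each $j\ge1$, choose $n_j\ge j$ with $\Pi_{n_j}\ge4^j$. Then choose $\mu_j\in(0,1]$ with $\mu_j\le(k-1)h_i/2$ for all $i\le n_j$.

Let $H_1=H_2=Q=\ell_2$, let $C$ be the closed unit ball, and take
$$A=B=I,\qquad A_Q=0,\qquad A_C=\operatorname{diag}(\mu_j),\qquad\lambda_C=1,\qquad f=g=kI.$$
Then $\Phi=\{0\}$, the loop is constant, and $a_fa_g=k^2$. Start from $x_1=y_1=(2^{-j})_{j\ge1}$, so that $x_n=y_n$ for all $n$. Step $n$ multiplies the $j$th coordinate by
$$1-\alpha_n+\alpha_n\theta_n\big(k\beta_n+(1-\beta_n)(1-\mu_j)\big)\ge h_n,$$
where $\theta_n\in[1/k,1]$ is the scaling factor of the projection onto $C$.

Suppose that $x_n\to0$ strongly. Then $\theta_n=1$ for all $n\ge N$, for some $N$. The $j$th coordinate of $x_N$ is at least $c2^{-j}$, with $c>0$ independent of $j$. For $N\le n<n_j$, the multiplier is at least $1+(k-1)h_n/2$. Hence, for $j\ge N$,
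$$\|x_{n_j}\|\ge c2^{-j}\,\Pi_{n_j}/\Pi_N\ge c2^j/\Pi_N.$$
For large $j$, this contradicts $x_{n_j}\in C$. Thus strong convergence to the solution can fail for every product $a_fa_g>1$.

**Remark 5.1.** The value $1$ in Example 5.2 cannot be lowered. Assume the parameter conditions of Theorem 1.1, and let $a_fa_g<1$. Following Suzuki's comparison argument [18], let $(u_n,v_n)$ be the iteration with the constant coupling mappings $f(y^*)$ and $g(x^*)$. Theorem 1.1 gives $(u_n,v_n)\to(x^*,y^*)$. By nonexpansiveness, the quantity $D_n=\sqrt{a_g}\,\|x_n-u_n\|+\sqrt{a_f}\,\|y_n-v_n\|$ satisfies
$$D_{n+1}\le\big(1-(1-\sqrt{a_fa_g})h_n\big)D_n+o(h_n).$$
Since $\sum h_n=\infty$, we get $D_n\to0$ in any Hilbert space.
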